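# The number of folds in $L_1$-consistent estimation of the error density from cross-fitted residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the kernel estimate of the error density in random design regression, computed from residuals obtained by $k_n$-fold cross-fitting. The error is assumed to have a conditional density given the design variable, and the bandwidths satisfy $h_n\to0$ and $nh_n\to\infty$. We show that the expected $L_1$ error tends to zero for all such distributions and all consistent regression estimates if and only if $k_n=O(nh_n)$. In particular, leave-one-out residuals can fail, even for independent normal errors. For the almost sure version of this statement it is necessary and sufficient that, in addition, $\sum_n e^{-cn/k_n}<\infty$ for all $c>0$. If $\mathbf E|Y|<\infty$, estimates satisfying Stone's conditions give consistency in expectation with any number of folds. For bounded conditional densities and compactly supported Lipschitz kernels we also prove a finite sample bound on the effect of the dependence between folds. Its order is attained whenever it is at most one.

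*AMS classification:* Primary 62G07; secondary 62G08, 62G20.

*Key words and phrases:* Cross-fitting, density estimation, $L_1$ error, leave-one-out residuals, stability, universal consistency.

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with values in $\mathbb R^d\times\mathbb R$, where
$$Y=m(X)+\epsilon,\qquad \mathbf E\{\epsilon\mid X\}=0,$$
and let $\mu$ be the law of $X$. We assume throughout that $\epsilon$ has a conditional density $f(\cdot|x)$ given $X=x$. This includes errors that have a density and are independent of $X$. The task is to estimate the density $f=\int f(\cdot|x)\,\mu(dx)$ of $\epsilon$ from $n$ observations.

Devroye, Felber, Kohler and Krzyżak (2012) fit a regression estimate on one part of the sample and smooth its residuals on the other part. For independent errors they obtain $L_1$-consistency for every $f$, and they need nothing from the regression estimate except its consistency. Györfi and Walk (2012, 2013) treat heteroscedastic errors and rates of convergence. Bott, Devroye and Kohler (2013) allow arbitrary perturbations of a sample, provided that their average size is small compared with the bandwidth.

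Splitting wastes data in both steps. The usual remedy is cross-fitting (see, e.g., Chernozhukov et al. (2018)): the sample is divided into $k$ folds, and the residuals in each fold come from a fit to the other folds. Large $k$ gives large training sets, and $k=n$ gives leave-one-out residuals. Samb (2010) studies the latter for the Nadaraya–Watson estimate under smoothness and moment conditions. Steinberger and Leeb (2023) study their distribution function for stable algorithms. For a single cross-validated average, Kumar et al. (2013) and Bayle et al. (2020) bound the variance in terms of stability. Nachum, Urbanke and Weinberger (2025) show that such an average need not be more accurate, in order of magnitude, than one fold.

We ask how many folds can be used if, as in Devroye et al. (2012), the regression estimate is only known to be consistent. Treating each fold separately works when $k=o(nh)$, where $h$ is the bandwidth. Beyond this range one fold is too small for a consistent estimate, even with exact errors (Devroye (1983)). The answer then depends on the joint behavior of the folds.

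We show that the exact condition is $k=O(nh)$, and we find the exact additional condition for almost sure convergence. Behind the threshold is a quantitative fact. With folds of size $b$, regression errors of size $r$ cannot destroy consistency if $r=o(bh)$, but they can if $r$ is of order $bh$. Our counterexamples use sums modulo a fixed number. This device is familiar from hat guessing puzzles, and Bian and Barber (2023) used it for the jackknife+.

Section 2 introduces the estimates. The results are stated in Section 3 and proved in Section 4.

## 2 Definition of the estimates

Let $k=k_n\in\{2,\dots,n\}$ and $b=b_n=\lfloor n/k\rfloor$. Fix a partition of $\{1,\dots,n\}$ into folds $I_1,\dots,I_k$ of size $b$ or $b+1$, and let $v(i)$ be the index of the fold containing $i$. Note that $kb\le n\le 2kb$.

A regression estimate is a sequence $(m_N)$, where $m_N(x)$ is a measurable function of $x$ and of $N$ observations. It is called symmetric if it does not depend on the order of the observations. Let $m^{(v)}$ be the estimate computed from the observations outside $I_v$. The cross-fitted residuals are
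$$\hat\epsilon_i=Y_i-m^{(v(i))}(X_i)=\epsilon_i+\delta_i,\qquad \delta_i=m(X_i)-m^{(v(i))}(X_i).$$
For a density $K$ and $h=h_n>0$, put $K_h(y)=K(y/h)/h$ and
$$f_n(y)=\frac1n\sum_{i=1}^nK_h(y-\hat\epsilon_i).$$
The asymptotic results assume
$$h_n\to0\quad\text{and}\quad nh_n\to\infty. \tag{1}$$
We measure the regression error by
$$e_n=\sum_{v=1}^k\frac{|I_v|}{n}\int\min\{|m^{(v)}-m|,1\}\,d\mu. \tag{2}$$
All training sets have at least $\lfloor n/2\rfloor$ elements. Hence $\mathbf Ee_n\to0$ whenever the regression estimate is consistent, in the weak sense that $m_N(X)\to m(X)$ in probability.

We also need to measure the influence of one fold on the predictions in another. For each $j\le n$ and $u\ne v(j)$ choose a *proxy* $m_{j,u}$. This may be any measurable function of $X_1,\dots,X_n$ and of the responses outside $I_u\cup I_{v(j)}$. Put
$$\Delta_{j,u}=m^{(v(j))}(X_j)-m_{j,u}.$$
Let $\Delta_n$ be $\Delta_{j,u}$ at a pair $(j,u)$ drawn uniformly from the $n(k-1)$ pairs, independently of the data. Proxies are used only in the analysis. The choice $m_{j,u}=m(X_j)$ is always allowed.

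We write $\|\cdot\|_p$ for the norm of $L_p(\mathbb R)$ and $\tau_tg=g(\cdot-t)$.

## 3 Main results

We begin with sufficient conditions for consistency.

**Theorem 1.** *Let $K$ be any density. Assume (1) and $\mathbf Ee_n\to0$. Then $\mathbf E\|f_n-f\|_1\to0$ under each of the following conditions.*

*(i) $k_n=O(nh_n)$.*

*(ii) $m_N(x)=\sum_{l=1}^NW_{N,l}(x)Y_l$, where the weights depend only on $x,X_1,\dots,X_N$ and $\sup_N\mathbf E\sum_l|W_{N,l}(X)Y_l|<\infty$.*

*(iii) For some choice of proxies,*
$$\mathbf E\min\{|\Delta_n|,1\}=o(b_nh_n). \tag{3}$$

**Remark 1.** If the weights satisfy the conditions of Stone (1977) and $\mathbf E|Y|<\infty$, then both (ii) and $\mathbf Ee_n\to0$ hold. So the usual partitioning, kernel and nearest neighbor estimates can be used with leave-one-out residuals, without any smoothness of $m$ or $f$. With the proxy $m(X_j)$, condition (3) reads $\mathbf Ee_n=o(b_nh_n)$. This is larger by the factor $b_n$ than the scale $o(h_n)$ that Bott et al. (2013) require for arbitrary perturbations.

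For general regression estimates, condition (i) cannot be weakened.

**Theorem 2.** *Let $K$ be any density, assume (1), and let $k_n/(nh_n)$ be unbounded. Let $\mu$ be atomless and let $(m_N)$ be any regression estimate. Then there are numbers $r_N\to0$ and a regression estimate $(\tilde m_N)$ with $\sup_x|\tilde m_N(x)-m_N(x)|\le r_N$ for all data, such that the density estimate based on $(\tilde m_N)$ satisfies*
$$\limsup_{n\to\infty}\mathbf E\|f_n-f\|_1=2$$
*for every distribution in our model with design law $\mu$. If $(m_N)$ is symmetric, so is $(\tilde m_N)$.*

The next result quantifies the dependence between folds. Put
$$\psi(t)=\min\{|t|,t^2\},\qquad \bar f_n=\frac1n\sum_{i=1}^n\tau_{\delta_i}\big(K_h*f(\cdot|X_i)\big).$$
Thus $\bar f_n$ arises from $f_n$ by replacing each summand by its conditional expectation given $X_i$ and the training data.

**Theorem 3.** *Let $K$ be a Lipschitz density that vanishes outside $[-1,1]$. There are constants $c,C>0$, depending only on $K$, with the following properties.*

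*(a) If $f(y|x)\le A$ for all $x,y$, then for every regression estimate and all proxies,*
$$\mathbf E\|f_n-\bar f_n\|_2^2\le\frac{\|K\|_2^2}{nh}+\frac{CA}{b}\,\mathbf E\,\psi(\Delta_n/h). \tag{4}$$

*(b) Let $X$ be uniform on $[0,1]$ and $m=0$. Let $\epsilon$ be independent of $X$, and let it be the sum of a uniform variable on $[-1/2,1/2]$ and an independent centered variable. For all $n\ge k\ge2$, $0<h\le1/16$ and $0<r\le1$ there is a symmetric regression estimate with $\sup_x|m_N(x)-m(x)|\le r$ such that*
$$\min\big\{\mathbf E\|f_n-f\|_1,\ \mathbf E\|f_n-\bar f_n\|_1\big\}\ge c\min\Big\{1,\sqrt{\psi(r/h)/b}\Big\}. \tag{5}$$

**Remark 2.** In the setting of (b), let $f$ be twice continuously differentiable with compact support, and let $K$ be symmetric. For estimates within $r$ of $m$, (4) and the Cauchy–Schwarz inequality give
$$\mathbf E\|f_n-f\|_1=O\Big(h^2+r+(nh)^{-1/2}+\sqrt{\psi(r/h)/b}\Big).$$
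By (5), the last term is attained whenever it is at most one. The choice $r=bh\le1$ shows that $bh$ is the right scale in (3).

Now take $h=n^{-1/5}$ and the parametric accuracy $r=n^{-1/2}$. The worst-case error has the usual order $O(n^{-2/5})$ if and only if $k=O(n^{4/5})$. For leave-one-out residuals its exact order is $n^{-3/10}$.

**Remark 3.** For $b=1$ one can apply Theorem 2 of Bayle et al. (2020) at each $y$ and integrate. This gives a remainder of order $h^{-1}\mathbf E\min\{1,\Delta^2/h^2\}$, where $\Delta$ is the change in a prediction when one observation is replaced. For changes of size at most $h$, the remainder in (4) is smaller by the factor $h$.

Finally we turn to almost sure convergence.

**Theorem 4.** *Let $K$ be any density, assume (1), and consider the condition*
$$\sum_ne^{-cb_n}<\infty\quad\text{for all }c>0. \tag{6}$$

*(a) If $k_n=O(nh_n)$, (6) holds and $e_n\to0$ a.s., then $\|f_n-f\|_1\to0$ a.s.*

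*(b) Suppose that (6) fails, and let $(X,Y)$ be as in Theorem 3(b). Then there are numbers $r_N\to0$ and a symmetric regression estimate with $\sup_x|m_N(x)-m(x)|\le r_N$ such that $\limsup_n\|f_n-f\|_1>0$ with positive probability.*

**Remark 4.** By Theorems 2 and 4, $e_n\to0$ a.s. implies $\|f_n-f\|_1\to0$ a.s. for all distributions in our model and all regression estimates if and only if $k_n=O(nh_n)$ and (6) holds. For an observed sample, weak and strong $L_1$-consistency of the kernel estimate are equivalent (Devroye (1983)). Here they are not, as the choice $k_n\sim n/\log n$, $h_n=1/\log n$ shows.

## 4 Proofs

We use two standard inequalities.

- If $Z$ is a sum of independent centered variables bounded by $R$, and $\operatorname{Var}Z\le\vartheta R^2$, then $\mathbf Ee^{\lambda Z/R}\le\exp(\vartheta(e^\lambda-1-\lambda))$ for $\lambda\ge0$ (Bennett (1962)).
- If a function of $p$ independent variables changes by at most $a$ when one variable is changed, then it exceeds its mean by $t$ with probability at most $\exp(-2t^2/(pa^2))$ (McDiarmid (1989)).

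### 4.1 Proof of Theorem 1

In the following two lemmas $K$ is a Lipschitz density vanishing outside $[-1,1]$, $\kappa=\|K\|_\infty$, and $C$ denotes constants depending only on $K$. The variables $\epsilon_i$ are independent with densities $q_i$. The measurable functions $w_i:\mathbb R\to[0,1]$ satisfy $g_i:=w_iq_i\le A$. We put
$$\xi_i=w_i(\epsilon_i)K_h(\cdot-\epsilon_i)-K_h*g_i,$$
so that $\mathbf E\xi_i=0$.

The first lemma says that one random shift cannot be strongly aligned with many independent errors. Its bound does not depend on their number.

**Lemma 1.** *For every real measurable function $\gamma$ of $\epsilon_1,\dots,\epsilon_p$ and every $t\in\mathbb R$,*
$$\sum_{i=1}^p\|\mathbf E\,\tau_{-\gamma}\xi_i\|_2^2\le CA\,\mathbf E\,\psi\big((\gamma-t)/h\big).$$

**Proof.** Translations preserve the norm, so we may take $t=0$. Put
$$Q(z)=K_h(z+\gamma),\qquad c_i(z,u)=\mathbf E\{Q(z)\mid\epsilon_i=u\}-\mathbf EQ(z).$$
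Then $|c_i|\le\kappa/h$. For a Borel set $B$ define
$$G_i^B(y)=\int_Bc_i(z,y-z)\,g_i(y-z)\,dz.$$
Conditioning on $\epsilon_i$ shows that $G_i^{\mathbb R}=\mathbf E\tau_{-\gamma}\xi_i$.

The variables $c_i(z,\epsilon_i)$ are the projections of $Q(z)-\mathbf EQ(z)$ on mutually orthogonal subspaces. Hence $\sum_i\mathbf Ec_i(z,\epsilon_i)^2\le\operatorname{Var}Q(z)$. Since $g_i^2\le Aq_i$, Minkowski's integral inequality and the Cauchy–Schwarz inequality give
$$\sum_i\|G_i^B\|_2^2\le A\Big(\int_B\sqrt{\operatorname{Var}Q(z)}\,dz\Big)^2\le A|B|\int_B\operatorname{Var}Q(z)\,dz, \tag{7}$$
where $|B|$ is the Lebesgue measure of $B$.

For $s\ge1$ let
$$J_s=[-2^sh,2^sh],\qquad B_s=J_{s+1}\setminus J_s,\qquad p_s=\mathbf P\{|\gamma|>2^{s-1}h\}.$$
Let $\rho=\mathbf E\min\{1,\gamma^2/h^2\}$. The case $\rho=0$ is trivial, so assume $\rho>0$. We have
$$\int\operatorname{Var}Q(z)\,dz\le\mathbf E\|Q-K_h\|_2^2\le C\rho/h.$$
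Moreover, $Q$ vanishes on $B_s$ unless $|\gamma|>2^{s-1}h$, so $\int_{B_s}\operatorname{Var}Q(z)\,dz\le\kappa p_s/h$. By (7),
$$\sum_i\|G_i^{J_s}\|_2^2\le CA2^s\rho,\qquad \sum_i\|G_i^{B_s}\|_2^2\le CA2^sp_s. \tag{8}$$

Next we bound the inner products of these two families. Fix $s$ and put
$$Z(z)=\sum_i\Big(w_i(\epsilon_i)G_i^{J_s}(z+\epsilon_i)-\mathbf E\big\{w_i(\epsilon_i)G_i^{J_s}(z+\epsilon_i)\big\}\Big).$$
By Fubini's theorem,
$$\sum_i\langle G_i^{J_s},G_i^{B_s}\rangle=\int_{B_s}\mathbf E\{Q(z)Z(z)\}\,dz.$$
Since $|G_i^{J_s}|\le2^{s+1}\kappa A$, the independent summands of $Z(z)$ are bounded by $R=2^{s+2}\kappa A$. By (8),
$$\operatorname{Var}Z(z)\le A\sum_i\|G_i^{J_s}\|_2^2\le\vartheta R^2,\qquad\text{where }\vartheta=C\rho2^{-s}.$$
Apply Bennett's bound with $e^\lambda=e+1/\vartheta$. As $\lambda\ge1$, we have $x_+\le e^{\lambda x}$ for all $x$, and so
$$\mathbf E(Z(z)-3R)_+\le Re^{-3\lambda}\exp(\vartheta e^\lambda)\le CR\vartheta^3.$$
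Using $0\le Q\le\kappa/h$, $\mathbf E\int_{B_s}Q\le p_s$ and $\rho\le1$, we obtain
$$\sum_i\langle G_i^{J_s},G_i^{B_s}\rangle\le3Rp_s+\frac{\kappa|B_s|}{h}\,CR\vartheta^3\le CA\,(2^sp_s+2^{-s}\rho). \tag{9}$$

Since $G_i^{J_{s+1}}=G_i^{J_s}+G_i^{B_s}$, it follows from (8) and (9) that
$$\sup_s\sum_i\|G_i^{J_s}\|_2^2\le CA\Big(\rho+\sum_{s\ge1}2^sp_s\Big).$$
Here $\rho\le\mathbf E\psi(\gamma/h)$ and $\sum_s2^sp_s\le4\mathbf E\psi(\gamma/h)$. Finally, $G_i^{J_s}\to G_i^{\mathbb R}$ pointwise, and Fatou's lemma gives the assertion. □

**Lemma 2.** *Let each $d_i$ be a real measurable function of the errors outside $I_{v(i)}$. For $u\ne v(j)$, let $t_{j,u}$ be such a function of the errors outside $I_u\cup I_{v(j)}$. Then*
$$\mathbf E\Big\|\frac1n\sum_{i=1}^n\tau_{d_i}\xi_i\Big\|_2^2\le\frac{\|K\|_2^2}{nh}+\frac{CA}{n^2}\sum_{j=1}^n\sum_{u\ne v(j)}\mathbf E\,\psi\Big(\frac{d_j-t_{j,u}}h\Big).$$

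**Proof.** Expand the square. The diagonal terms satisfy $\mathbf E\|\tau_{d_i}\xi_i\|_2^2=\mathbf E\|\xi_i\|_2^2\le\|K\|_2^2/h$. Two different terms from the same fold are independent and centered given the other folds, so they contribute zero.

Let $i\in I_u$ and $j\in I_v$ with $u\ne v$, and let $\mathcal F$ be generated by the errors outside $I_u\cup I_v$. Translating both functions by $-d_i-d_j$ exchanges the shifts:
$$\langle\tau_{d_i}\xi_i,\tau_{d_j}\xi_j\rangle=\langle\tau_{-d_j}\xi_i,\tau_{-d_i}\xi_j\rangle.$$
Given $\mathcal F$, the first function on the right depends only on fold $u$, and the second only on fold $v$. With $G_{ij}=\mathbf E\{\tau_{-d_j}\xi_i\mid\mathcal F\}$, the conditional expectation of the inner product is therefore
$$\langle G_{ij},G_{ji}\rangle\le\tfrac12\big(\|G_{ij}\|_2^2+\|G_{ji}\|_2^2\big).$$
So the pairs from different folds contribute at most
$$\frac1{n^2}\sum_j\sum_{u\ne v(j)}\mathbf E\sum_{i\in I_u}\|G_{ij}\|_2^2.$$
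Apply Lemma 1 to the inner sum, conditionally on $\mathcal F$, with $\gamma=d_j$ and $t=t_{j,u}$. □

In the *first step of the proof* of Theorem 1 we show that (i) and (ii) imply (iii). Under (i), $bh\ge nh/(2k)$ is bounded away from zero. The proxy $m(X_j)$ gives $\mathbf E\min\{|\Delta_n|,1\}=\mathbf Ee_n\to0$, so (3) holds.

Under (ii), let $m_{j,u}$ be the weighted sum $m^{(v(j))}(X_j)$ with the terms from $I_u$ deleted and the other weights unchanged. Then $\sum_{u\ne v(j)}\mathbf E|\Delta_{j,u}|$ is bounded uniformly in $j$ and $n$. Hence $\mathbf E|\Delta_n|=O(1/k)=O(b/n)=o(bh)$.

In the *second step of the proof* we show that (iii) implies consistency. Replacing $K$ by another density $K'$ changes $f_n$ by at most $\|K-K'\|_1$ in $L_1$. After multiplying the bandwidths by a constant, we may therefore assume that $K$ is as in the lemmas.

Let $\chi$ be the projection of $\mathbb R$ onto $[-1,1]$ and put $d_i=\chi(\delta_i)$. Let $f_n'$ be the kernel estimate based on the points $\epsilon_i+d_i$. Then $\mathbf E\|f_n-f_n'\|_1\le2\mathbf Ee_n\to0$.

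Fix $A>0$. Given $X_1,\dots,X_n$, the errors are independent with densities $q_i=f(\cdot|X_i)$. Let $w_i$ be the indicator of $\{y:|y|\le A,\ q_i(y)\le A\}$. Then
$$
\begin{aligned}
f_n'-f={}&\frac1n\sum_i\tau_{d_i}\xi_i+\frac1n\sum_i\tau_{d_i}\Big((1-w_i(\epsilon_i))K_h(\cdot-\epsilon_i)-K_h*(q_i-g_i)\Big)\\
&+\frac1n\sum_iK_h*(\tau_{d_i}q_i-q_i)+\Big(K_h*\frac1n\sum_iq_i-f\Big)\\
=:{}&T_{1,n}+T_{2,n}+T_{3,n}+T_{4,n}.
\end{aligned}
$$

Apply Lemma 2 conditionally on the design, with $t_{j,u}=\chi(m(X_j)-m_{j,u})$. We have $|d_j-t_{j,u}|\le2\min\{|\Delta_{j,u}|,1\}$, $\psi(t)\le|t|$ and $(k-1)/n\le1/b$. Thus
$$\mathbf E\|T_{1,n}\|_2^2\le\frac{\|K\|_2^2}{nh}+\frac{CA}{bh}\,\mathbf E\min\{|\Delta_n|,1\}\to0.$$
For $h\le1$ the function $T_{1,n}$ vanishes outside $[-A-2,A+2]$, so $\mathbf E\|T_{1,n}\|_1\to0$.

For $0<r<1$,
$$\mathbf E\|T_{3,n}\|_1\le\mathbf E\sup_{|t|\le r}\|\tau_tf(\cdot|X)-f(\cdot|X)\|_1+\frac{2\mathbf Ee_n}r.$$
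The first term tends to zero with $r$ by dominated convergence, so $\mathbf E\|T_{3,n}\|_1\to0$.

The law of large numbers at each $y$ and dominated convergence give
$$\mathbf E\Big\|\frac1n\sum_iq_i-f\Big\|_1=2\int\mathbf E\Big(f(y)-\frac1n\sum_iq_i(y)\Big)_+dy\to0.$$
Together with $\|K_h*f-f\|_1\to0$, this shows $\mathbf E\|T_{4,n}\|_1\to0$.

Finally, $\mathbf E\|T_{2,n}\|_1\le2\mathbf P\{|\epsilon|>A\text{ or }f(\epsilon|X)>A\}$, which tends to zero as $A\to\infty$. □

### 4.2 Proof of Theorem 2

Choose a subsequence along which $bh\to0$, so sparse that different members use different training set sizes. For $n$ in this subsequence put
$$\eta=(bh)^{1/2},\qquad L=\lceil b(bh)^{-1/4}\rceil.$$
Then $\eta\to0$, $b/L\to0$ and $Lh/\eta\to0$.

Partition $\mathbb R^d$ into $L$ Borel sets of $\mu$-measure $1/L$, and let $a(x)\in\{1,\dots,L\}$ be the label of the set containing $x$. Write $[t]_\eta$ for the representative of $t$ modulo $\eta$ in $[0,\eta)$. For the training set sizes $N$ belonging to $n$, define
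$$\tilde m_N(x)=m_N(x)+\Big[-m_N(x)-\sum_{l:\,a(X_l)=a(x)}Y_l\Big]_\eta,$$
where the sum runs over the training set. For all other $N$ put $\tilde m_N=m_N$. This changes $m_N$ by less than $\eta$ and preserves symmetry.

Call $i$ *isolated* if no other index in its fold has the label $a(X_i)$. This fails with probability at most $b/L$. For isolated $i$,
$$\hat\epsilon_i\equiv S_{a(X_i)}\pmod\eta,\qquad\text{where } S_a=\sum_{l\le n:\,a(X_l)=a}Y_l.$$
Fix $T>0$ and put
$$\mathcal A=\bigcup_{a=1}^L\big(S_a+\eta\mathbb Z+[-Th,Th]\big).$$
Then $\mathbf E\int_{\mathcal A}f_n\ge(1-b/L)\int_{-T}^TK$. On the other hand,
$$|\mathcal A\cap[-T,T]|\le(2T/\eta+1)\,2ThL\to0,$$
so $\int_{\mathcal A}f\le\int_{|y|>T}f+o(1)$, uniformly in the data. By Scheffé's identity, along the subsequence,
$$\liminf\mathbf E\|f_n-f\|_1\ge2\int_{-T}^TK-2\int_{|y|>T}f.$$
Let $T\to\infty$. Since $\|f_n-f\|_1\le2$, the assertion follows. □

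### 4.3 Proof of Theorem 3

Part (a) is Lemma 2, applied conditionally on the design with $w_i=1$, $d_i=\delta_i$ and $t_{j,u}=m(X_j)-m_{j,u}$.

In the *first step of the proof* of (b) we reduce the problem to a sum of independent variables. In this step $K$ may be any density.

Let $1/\eta$ be a positive integer and $0<s\le\eta$. Equip $\mathbb T=\mathbb R/\eta\mathbb Z$ with the uniform probability measure, and denote its $L_1$ norm by $\|\cdot\|_{\mathbb T}$. The periodization
$$\Pi q(t)=\eta\sum_{l\in\mathbb Z}q(t+l\eta)$$
satisfies $\|\Pi q\|_{\mathbb T}\le\|q\|_1$. Since $\epsilon$ is uniform modulo $\eta$, we have $\Pi f=\Pi\bar f_n=1$ a.e. So both $L_1$ distances in (5) are at least $\|\Pi f_n-1\|_{\mathbb T}$.

Divide $[0,1]$ into $L=2b$ intervals of equal length, with labels $a(x)$. Given phases $\phi_1,\dots,\phi_L\in\mathbb T$, define
$$m_N(x)=-\frac s\eta\Big[\phi_{a(x)}+\sum_{l:\,a(X_l)=a(x)}Y_l\Big]_\eta. \tag{10}$$
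This estimate is symmetric and $|m_N|\le s$. We draw the phases independently and uniformly, and independently of the data. A lower bound for $\mathbf E\|\Pi f_n-1\|_{\mathbb T}$ with random phases also holds for some fixed phases.

The vector $S$ with components
$$S_a=\phi_a+\sum_{l\le n:\,a(X_l)=a}Y_l\pmod\eta$$
is uniform on $\mathbb T^L$ and independent of the data. We have
$$\hat\epsilon_i=\epsilon_i+\frac s\eta T_i,\qquad T_i=[S_{a(X_i)}-\epsilon_i-V_i]_\eta,$$
where $V_i$ is the sum of the other errors that have the same fold and the same label as $i$.

Condition on $S$ and the design. If $i$ is not isolated, then $V_i$ is uniform modulo $\eta$ and independent of $\epsilon_i$. Hence $T_i$ is independent of $\epsilon_i$, and $\hat\epsilon_i$ is uniform modulo $\eta$. If $i$ is isolated, then $T_i$ is uniform on $[0,\eta)$ and
$$\hat\epsilon_i\equiv S_{a(X_i)}-(1-s/\eta)T_i\pmod\eta.$$

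Given $X_i$, the index $i$ is isolated with probability $(1-1/L)^{|I_{v(i)}|-1}\ge1/2$. Let $\alpha$ be the average of these probabilities. Put $P=\Pi K_h$ and
$$g(t)=\int_0^1P(t+(\eta-s)u)\,du-1.$$
Then $g$ has mean zero on $\mathbb T$, and
$$\mathbf E\{\Pi f_n-1\mid S\}=\frac\alpha L\sum_{a=1}^Lg(\cdot-S_a).$$
By Jensen's inequality,
$$\mathbf E\big\{\|\Pi f_n-1\|_{\mathbb T}\,\big|\,S\big\}\ge\frac12\Big\|\frac1L\sum_{a=1}^Lg(\cdot-S_a)\Big\|_{\mathbb T}. \tag{11}$$

In the *second step of the proof* we choose $\eta$ and $s$. Let $\sigma^2=\mathbf Eg(S_1)^2$ and $Z=\sum_ag(S_a)$. Then
$$\mathbf EZ^2=L\sigma^2,\qquad \mathbf EZ^4\le3L^2\sigma^4+L\sigma^2\|g\|_\infty^2.$$
Hölder's inequality gives $\mathbf E|Z|\ge(\mathbf EZ^2)^{3/2}(\mathbf EZ^4)^{-1/2}$. Hence (11) implies
$$\mathbf E\|\Pi f_n-1\|_{\mathbb T}\ge\frac{\mathbf E|Z|}{2L}\ge\frac14\min\Big\{\frac\sigma{\sqrt L},\frac{\sigma^2}{\|g\|_\infty}\Big\}. \tag{12}$$

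If $r\ge16h$, take $s=\eta=1/\lceil1/r\rceil\in[r/2,r]$. Then $g=P-1$, where $P$ has mean one and vanishes outside an arc of measure $2h/\eta\le1/4$. Therefore
$$\sigma^2\ge\frac\eta{2h}-1\ge\frac\eta{4h},\qquad\|g\|_\infty\le\frac{\kappa\eta}h.$$
The right side of (12) is at least $c\min\{1,\sqrt{r/(bh)}\}$, which is (5).

If $r<16h$, take $\eta=1/\lceil1/(16h)\rceil\in[8h,16h]$ and $s=r/16<h$. Since $P$ has mean one,
$$g(t)=\frac1{\eta-s}\Big(s-\int_{-s}^0P(t+u)\,du\Big).$$
The integral is at most $16\kappa s$ and vanishes outside an arc of length $3h\le\eta/2$. Therefore
$$\sigma^2\ge\frac12\Big(\frac s{\eta-s}\Big)^2,\qquad\|g\|_\infty\le\frac{16\kappa s}{\eta-s}.$$
The right side of (12) is at least $cr/(h\sqrt b)\ge c\sqrt{\psi(r/h)/b}$. □

### 4.4 Proof of Theorem 4

The bound in Lemma 2 may tend to zero arbitrarily slowly, so we need an exponential inequality. We prove one on the cyclic group $\mathbb Z_M$, by exchanging the shifts for many pairs of observations at once.

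**Lemma 3.** *For $\theta\in(0,1)$ and $\lambda>0$ there are $\alpha,c,C>0$ with the following property. Let $M,k,b$ be positive integers with $b\ge\lambda M$ and $kb\ge CM$. Let $I_1,\dots,I_k$ be disjoint sets of sizes $n_v\le2b$, and put $N=\sum_vn_v$. Let $U_i$, $i\in\bigcup_vI_v$, be independent and uniform on $\mathbb Z_M$. For $i\in I_v$, let $d_i$ be an integer-valued function of the variables outside $I_v$, with $|d_i|\le\alpha M$. Then $N(y)=\#\{i:U_i+d_i=y\}$ satisfies*
$$\mathbf P\Big\{\sum_{y\in\mathbb Z_M}\Big|N(y)-\frac NM\Big|>\theta kb\Big\}\le Ce^{-cb}.$$

**Proof.** All constants depend only on $\theta$ and $\lambda$. Put
$$\beta=\theta^2/100,\qquad D_0=4/\beta+1/\lambda,\qquad k_0=D_0/\beta.$$
Let $N_v(y)$ be the contribution of $I_v$ to $N(y)$. Given the other folds, the variables $U_i+d_i$, $i\in I_v$, are independent and uniform.

Suppose first that $k<k_0$. If $C\ge8k_0/\theta^2$, then
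$$\mathbf E\sum_y|N_v(y)-n_v/M|\le\sqrt{2bM}\le\theta b/2.$$
By McDiarmid's inequality, the sum exceeds $\theta b$ with probability at most $e^{-\theta^2b/16}$. A union bound over the folds settles this case.

From now on let $k\ge k_0$. Put $\nu=b/M$ and $D=\lceil4\nu/\beta\rceil\le D_0\nu$. For each $v$ and $y$, retain $N_v'(y)=\min\{N_v(y),D\}$ of the indices counted by $N_v(y)$. The number $R_v$ of discarded indices in $I_v$ satisfies
$$\mathbf ER_v\le\frac1D\,\mathbf E\sum_yN_v(y)(N_v(y)-1)\le\frac{4b^2}{MD}\le\beta b.$$
Moving one point changes $R_v$ by at most one, so
$$\mathbf P\{R_v>2\beta b\}\le e^{-\beta^2b}. \tag{13}$$

For $u\ne v$ put $T_{uv}=\sum_yN_u'(y)N_v'(y)\le2bD$. We claim that, for small enough $\alpha$,
$$\mathbf P\{T_{uv}>n_un_v/M+\beta\nu b\}\le Ce^{-cb}. \tag{14}$$

Condition on the variables outside $I_u\cup I_v$, and write $U=(U_i)_{i\in I_u}$ and $V=(U_j)_{j\in I_v}$. A pair $(i,j)\in I_u\times I_v$ *collides* if $U_i+d_i=U_j+d_j$, that is, if
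$$U_i-d_j(U)=U_j-d_i(V)\quad\text{in }\mathbb Z_M.$$
A *matching* is a set $\mathcal M\subseteq I_u\times I_v$, possibly empty, in which no index occurs twice. Put $t=\beta/(10D)$ and
$$\Lambda=\sum_{\mathcal M}t^{|\mathcal M|}\,\mathbf 1\{\text{all pairs in }\mathcal M\text{ collide}\}.$$

We first bound $\mathbf E\Lambda$ from above. For fixed $\mathcal M$, the vectors
$$\Phi=(U_i-d_j(U))_{(i,j)\in\mathcal M},\qquad\Psi=(U_j-d_i(V))_{(i,j)\in\mathcal M}$$
are independent. With primes denoting independent copies, it follows that
$$\mathbf P\{\Phi=\Psi\}\le\tfrac12\big(\mathbf P\{\Phi=\Phi'\}+\mathbf P\{\Psi=\Psi'\}\big).$$
Thus $\mathbf E\Lambda\le(\mathbf E\Lambda_U+\mathbf E\Lambda_V)/2$, where
$$\Lambda_U=\sum_{\mathcal M}t^{|\mathcal M|}\,\mathbf 1\{U_i-U_i'=d_j(U)-d_j(U')\text{ for all }(i,j)\in\mathcal M\},$$
and $\Lambda_V$ is defined in the same way. For $l\in\mathbb Z_M$ let $H(l)$ be the number of $j\in I_v$ with $d_j(U)-d_j(U')=l$. Then
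$$\Lambda_U\le\prod_{i\in I_u}\big(1+tH(U_i-U_i')\big).$$
The function $H$ has total mass $n_v$ and vanishes outside a fixed set of at most $4L+1$ residues, where $L=\lfloor\alpha M\rfloor$. So it has at most $\Gamma=\binom{2b+4L}{4L}$ possible values. We bound the product by its sum over all these values. For each fixed value the expectation of the product is $(1+tn_v/M)^{n_u}$. The same argument applies to $\Lambda_V$, and so
$$\mathbf E\Lambda\le\Gamma\exp(tn_un_v/M). \tag{15}$$

Next we bound $\Lambda$ from below. The collisions between retained indices form a bipartite graph with $T_{uv}$ edges and degrees at most $D$. Put $p=\lfloor T_{uv}/(2D)\rfloor$. After $l$ disjoint edges have been chosen, at least $2D(p-l)$ edges are disjoint from them. So the graph has at least $(2D)^l\binom pl$ matchings of size $l$, and
$$\Lambda\ge(1+2Dt)^p=(1+\beta/5)^p.$$
Since $\log(1+x)\ge x(1-x/2)$, this gives
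$$\log\Lambda\ge tT_{uv}(1-\beta/10)-1.$$
Now $n_un_v/M\le4\nu b$. On the event in (14) we therefore have
$$\log\Lambda\ge\frac{tn_un_v}M+\frac{t\beta\nu b}2-1\ge\frac{tn_un_v}M+\frac{\beta^2b}{20D_0}-1.$$
By (15) and Markov's inequality, this event has probability at most $e\,\Gamma\exp(-\beta^2b/(20D_0))$. If $L=0$, then $\Gamma=1$. Otherwise $\log\Gamma\le4L\log(e(1+b/(2L)))$, with $L\le\alpha b/\lambda$. So $\log\Gamma\le\beta^2b/(40D_0)$ for small enough $\alpha$, and (14) follows.

Apply Markov's inequality to the number of events in (13) and (14) that occur. Outside an event of probability at most $Ce^{-cb}$, the event in (13) occurs for at most $\beta k$ folds, and the event in (14) occurs for at most $\beta k^2/D_0$ ordered pairs. In that case $N'(y)=\sum_vN_v'(y)$ and $N'=\sum_yN'(y)$ satisfy $N-N'\le4\beta kb$ and
$$\sum_yN'(y)^2\le2kbD+\sum_{u\ne v}T_{uv}\le\frac{N^2}M+\Big(\frac{2D_0}k+3\beta\Big)k^2\nu b\le\frac{N^2+5\beta(kb)^2}M.$$
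Since $N\le2kb$, we get
$$\sum_y\Big(N'(y)-\frac NM\Big)^2\le\frac{5\beta(kb)^2+2N(N-N')}M\le\frac{21\beta(kb)^2}M.$$
By the Cauchy–Schwarz inequality,
$$\sum_y|N(y)-N/M|\le(4\beta+\sqrt{21\beta})\,kb\le\theta kb.\qquad□$$

**Proof of (a).** In the *first step* we show
$$\frac1n\sum_{i=1}^n\min\{|\delta_i|,1\}\to0\quad\text{a.s.} \tag{16}$$
Let $t>0$. Given the data outside $I_v$, the average of $\min\{|\delta_i|,1\}$ over $I_v$ exceeds its conditional mean by $t$ with probability at most $e^{-2bt^2}$. By Markov's inequality, the folds where this happens contain more than $tn$ indices with probability at most $e^{-2bt^2}/t$. Otherwise the left side of (16) is at most $e_n+2t$. So (16) follows from (6) and the Borel–Cantelli lemma.

In the *second step* we pass to piecewise uniform errors. Fix $\theta\in(0,1/4)$. For $\ell>0$, let $f^*(\cdot|x)$ be obtained by averaging $f(\cdot|x)$ over each interval $[z\ell,(z+1)\ell)$, $z\in\mathbb Z$. Choose $\ell$ so small that
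$$\mathbf E\|f^*(\cdot|X)-f(\cdot|X)\|_1\le\theta.$$

We may generate the errors as follows. Given $X_i$, draw $\epsilon_i^*$ from $f^*(\cdot|X_i)$. Put $\epsilon_i=\epsilon_i^*$ with probability $\min\{1,f(\epsilon_i^*|X_i)/f^*(\epsilon_i^*|X_i)\}$. Otherwise draw $\epsilon_i$ from the density proportional to $(f(\cdot|X_i)-f^*(\cdot|X_i))_+$. Then $\epsilon_i$ has the correct conditional law and $\mathbf P\{\epsilon_i\ne\epsilon_i^*\}\le\theta$. Moreover, $\epsilon_i$ is a function of $X_i$, $\epsilon_i^*$ and an independent auxiliary variable $\zeta_i$.

Write $\epsilon_i^*=\ell(Z_i+V_i)$, where $Z_i\in\mathbb Z$, and $V_i$ is uniform on $[0,1)$ and independent of $(X_i,Z_i,\zeta_i)$. Choose a finite set $F\subset\mathbb Z$ with $\mathbf P\{Z_1\notin F\}\le\theta$. If $q_z$ denotes the uniform density on $[z\ell,(z+1)\ell)$, then
$$\Big\|\sum_{z\in F}\mathbf P\{Z_1=z\}\,q_z-f\Big\|_1\le2\theta. \tag{17}$$

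In the *third step* we discretize. Choose $s>0$ such that $\|\tau_tK-K\|_1\le\theta$ for $|t|\le2s$, and put $M=\lceil\ell/(sh)\rceil$. Since $k=O(nh)$, there is a $\lambda>0$ with $b\ge\lambda M$ for all large $n$. By (1), $kb/M\to\infty$. Take $\alpha\le\theta$ from Lemma 3, applied with $\theta/|F|$ and $\lambda$.

Put $U_i=\lfloor MV_i\rfloor$. If $|\delta_i|\le\alpha\ell$, let $d_i$ be $M\delta_i/\ell$ rounded toward zero. Otherwise put $d_i=0$. Let $y_i\in\{0,\dots,M-1\}$ be the residue of $U_i+d_i$ modulo $M$, and define
$$\tilde\epsilon_i=\ell(Z_i+y_i/M),\qquad \tilde f_n=\frac1n\sum_{i:\,Z_i\in F}K_h(\cdot-\tilde\epsilon_i).$$

Call $i$ *regular* if $\epsilon_i=\epsilon_i^*$, $Z_i\in F$, $\theta\le V_i<1-\theta$ and $|\delta_i|\le\alpha\ell$. For regular $i$ we have $0\le U_i+d_i<M$, and hence $|\hat\epsilon_i-\tilde\epsilon_i|\le2\ell/M\le2sh$. By (16) and the strong law of large numbers, the fraction of indices that are not regular has upper limit at most $4\theta$ a.s. Therefore
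$$\limsup_n\|f_n-\tilde f_n\|_1\le9\theta\quad\text{a.s.} \tag{18}$$

Fix $z\in F$. Condition on all $X_i$, $Z_i$, $\zeta_i$ and $MV_i-U_i$, and on the $U_i$ with $Z_i\ne z$. The remaining $U_i$ are independent and uniform, and each $d_i$ is a function of those outside its own fold. So Lemma 3 applies to the sets $\{i\in I_v:Z_i=z\}$.

Let $N_z$ be the number of $i\le n$ with $Z_i=z$, and let $N_z(y)$ count those that also have $y_i=y$. By (6) and the Borel–Cantelli lemma, almost surely for all large $n$,
$$\sum_{z\in F}\sum_y|N_z(y)-N_z/M|\le\theta n.$$
By the choice of $s$,
$$\Big\|\frac1M\sum_{y=0}^{M-1}K_h\big(\cdot-\ell(z+y/M)\big)-K_h*q_z\Big\|_1\le\theta.$$
Furthermore, $N_z/n\to\mathbf P\{Z_1=z\}$ a.s. and $\|K_h*q_z-q_z\|_1\to0$. With (17) this gives $\limsup_n\|\tilde f_n-f\|_1\le4\theta$ a.s. Since $\theta$ can be arbitrarily small, (18) completes the proof of (a).

**Proof of (b).** Let $c>0$ satisfy $\sum_ne^{-cb_n}=\infty$. The training set sizes used at sample size $n$ belong to $\{n-b_n,\,n-b_n-1\}$. Sample sizes with the same value of $n-b_n$ have different $b_n$. So the series still diverges if, for each value of $n-b_n$, we keep only the sample size with the smallest $b_n$. It also still diverges after restricting $n-b_n$ to a suitable parity. We obtain a set $\mathcal N$ with $\sum_{n\in\mathcal N}e^{-cb_n}=\infty$ whose members use disjoint training set sizes.

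For $n\in\mathcal N$ use the estimate (10) with $s=\eta=1/\lceil h_n^{-1/2}\rceil$, and draw the phases independently for different $n$. For all other training set sizes put $m_N=0$. Since $\eta\to0$, the estimate tends to $m=0$ uniformly.

The vectors $S=S^{(n)}$, $n\in\mathcal N$, from Section 4.3 are independent, and they are jointly independent of the data. So (11) remains true conditionally on the $\sigma$-field $\mathcal S$ generated by all of them. Here $g=P-1$. Its first Fourier coefficient has modulus $|\int e^{2\pi\mathrm ihy/\eta}K(y)\,dy|$, which tends to one because $h/\eta\to0$. The $L_1$ norm on $\mathbb T$ dominates every Fourier coefficient. Hence, for large $n\in\mathcal N$,
$$\mathbf E\{\|f_n-f\|_1\mid\mathcal S\}\ge\frac1{4L}\sum_{a=1}^L\cos\big(2\pi S_a^{(n)}/\eta\big),\qquad L=2b_n.$$

Put $\beta=\min\{1,c/3\}$. Let $\Omega_n$ be the event that the first $\lceil\beta L\rceil$ cosines are at least $1/2$ and the others have a nonnegative sum. On $\Omega_n$ the right side is at least $\beta/8$. These events are independent, and
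$$\mathbf P(\Omega_n)\ge\tfrac12\,3^{-\lceil\beta L\rceil}\ge\tfrac16e^{-cb_n}.$$
So infinitely many of them occur a.s. Since $\|f_n-f\|_1\le2$, Fatou's lemma for conditional expectations gives
$$\mathbf E\limsup_n\|f_n-f\|_1\ge\beta/8.$$
By Fubini's theorem, the same inequality holds for some fixed choice of all the phases. This choice defines the required regression estimate. □

## References

[1] Bayle, P., Bayle, A., Janson, L. and Mackey, L. (2020). Cross-validation confidence intervals for test error. *Advances in Neural Information Processing Systems*, **33**. arXiv:2007.12671.

[2] Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *Journal of the American Statistical Association*, **57**, pp. 33–45.

[3] Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, **17**, pp. 2044–2066.

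[4] Bott, A.-K., Devroye, L. and Kohler, M. (2013). Estimation of a distribution from data with small measurement errors. *Electronic Journal of Statistics*, **7**, pp. 2457–2476.

[5] Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *The Econometrics Journal*, **21**, pp. C1–C68.

[6] Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Annals of Statistics*, **11**, pp. 896–904.

[7] Devroye, L., Felber, T., Kohler, M. and Krzyżak, A. (2012). $L_1$-consistent estimation of the density of residuals in random design regression models. *Statistics and Probability Letters*, **82**, pp. 173–179.

[8] Györfi, L. and Walk, H. (2012). Strongly consistent density estimation of regression residual. *Oberwolfach Preprints*, OWP 2012-07.

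[9] Györfi, L. and Walk, H. (2013). Rate of convergence of the density estimation of regression residual. *Statistics and Risk Modeling*, **30**, pp. 55–74.

[10] Kumar, R., Lokshtanov, D., Vassilvitskii, S. and Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. *Proceedings of the 30th International Conference on Machine Learning*, pp. 27–35.

[11] McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics 1989*, pp. 148–188, Cambridge University Press, Cambridge.

[12] Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

[13] Samb, R. (2010). Nonparametric kernel estimation of the probability density function of regression errors using estimated residuals. arXiv:1010.0439.

[14] Steinberger, L. and Leeb, H. (2023). Conditional predictive inference for stable algorithms. *Annals of Statistics*, **51**, pp. 290–311.

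[15] Stone, C. J. (1977). Consistent nonparametric regression. *Annals of Statistics*, **5**, pp. 595–645.
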